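# NP-Hardness of Buffer Allocation for Serial Production Lines with Fixed or Geometric Repair Times

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the allocation of $K$ identical buffer slots in a serial line of $N$ unreliable machines with unit processing times, with the goal of maximizing throughput. For fixed repair times, we prove that the problem is strongly NP-hard, even if a relative error $N^{-c}$ is allowed for a suitable constant $c$. Hence, unless NP $\subseteq$ BPP, no simulation-based scheme, ordinal or cardinal, is guaranteed to approach the optimum at a polynomial rate. For the same lines, with failure probabilities written in binary, it is PLS-hard merely to find an allocation that no exchange of one slot improves. For geometric repair times, the classical Markov model of a transfer line, we prove NP-hardness when $K$ and the probabilities are written in binary. The proofs show that, when failures are rare, the cycle time is governed by the energy of interacting particles on an interval, and that the machines at the two ends of the line can program the interaction.**

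***Index Terms*— Buffer allocation, computational complexity, discrete-event systems, production lines, stochastic optimization.**

## I. Introduction

The placement of storage between the machines of a serial production line is one of the oldest stochastic resource allocation problems [3], [10]. Given $K$ identical slots and $N-1$ locations, one seeks the allocation with the largest long-run throughput. The surveys [5], [15] cover a large literature. It includes gradient methods [9], [10], and exact methods for sampled versions of the problem that have no polynomial time bound [16].

Cassandras, Dai, and Panayiotou [4] developed a complete theory for allocation problems with *separable* convex costs, such as buffer allocation to parallel queues. In that setting, an allocation is optimal exactly when no exchange of one resource improves it. An exchange algorithm finds one within $K+2(N-1)$ steps, and a version driven by comparisons of noisy estimates converges to it. They point out that tandem systems are not separable, and they list the removal of this assumption as further work. An extension to kanban systems was obtained under additional hypotheses on the objective [13]. The throughput of exponential lines is also known to have concavity properties [12]. One may therefore ask whether an efficient theory exists for serial lines.

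The problem is often described as NP-hard, but the proofs we know of draw their hardness from additional ingredients. Dolgui *et al.* [6] treat a tandem line whose revenue and cost functions are given by oracles, and a series-parallel line with a stepwise revenue function. The work [7] concerns parallel two-machine lines with buffer costs. In the basic problem the topology is a path, all slots cost the same, and the only objective is throughput. Any hardness must then come from the dynamics of the line. To our knowledge, the complexity of this problem had not been determined.

We prove that it is hard for two standard models of unreliable machines. For fixed repair times, we embed the cut function of an arbitrary weighted graph in the cycle time of a line. This gives strong NP-hardness. It also shows that, under the usual complexity assumptions, none of the three results of [4] has an efficient counterpart for these lines. For geometric repair times, we prove NP-hardness in the ordinary sense.

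Two ingredients are classical: the representation of departure times by longest paths [1], and the regime of rare failures [3], [11]. The new step is to regard each machine as a particle whose position is the number of slots upstream of it. Machines with long repairs repel one another. Short repairs at the ends of the line confine each of them to two adjacent positions, and they also couple these binary choices.

Section II formulates the problem, and Section III develops the particle description. Sections IV and V treat fixed and geometric repair times, respectively. Section VI states the limits of the results. The lemmas are proved in the appendices.

## II. The Buffer Allocation Problem

Jobs $t=1,2,\dots$ visit machines $1,\dots,N$ in order. Machine 1 is never starved, and machine $N$ is never blocked. There are $b_i\ge0$ slots between machines $i$ and $i+1$. A finished job stays on its machine until there is room downstream.

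Job $t$ requires time $1+X_{i,t}$ on machine $i$, and the $X_{i,t}$ are independent. With probability $1-p_i$ we have $X_{i,t}=0$. Otherwise a *failure* occurs, and its duration $X_{i,t}$ is distributed as a positive integer repair time $R_i$ with finite mean. The departure times satisfy

$$D_{i,t}=\max\big\{\max(D_{i-1,t},D_{i,t-1})+1+X_{i,t},\ D_{i+1,t-b_i-1}\big\},\tag{1}$$

where $D_{1,1}=1+X_{1,1}$ and terms with an index out of range are omitted. The *cycle time* $\lambda(\mathbf b)=\lim_t D_{N,t}/t$ exists almost surely and is constant [1]. The throughput is $T(\mathbf b)=1/\lambda(\mathbf b)$, and the problem is

$$(\mathbf{BA})\qquad \max\ T(\mathbf b)\quad\text{s.t.}\quad \sum_{i=1}^{N-1}b_i=K,\quad b_i\in\{0,1,2,\dots\}.$$

Its *threshold version* asks whether some allocation has $T(\mathbf b)\ge T_0$ for a given rational $T_0$. Since $T$ is nondecreasing in each $b_i$, this is also the decision version of minimizing the total space needed for a target throughput. We consider two alternative assumptions, with rational data.

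- **A1)** Each $R_i$ is a constant.
- **A2)** Each $R_i$ is geometric: $\Pr[R_i=E]=r_i(1-r_i)^{E-1}$ for $E\ge1$.

An *exchange* moves one slot from one buffer to another. An allocation is *exchange-optimal* if no exchange increases $T$.

We use the following known results.

- Deciding whether an unweighted graph has a cut of a given size is NP-complete [8].
- Partition is NP-complete [8]. It asks whether given positive integers $a_j$ admit signs $s_j$ with $\sum_j a_js_j=0$.
- Finding a cut of a positively weighted graph that cannot be improved by moving one vertex is complete for the class PLS of polynomial local search problems [14].
- In fixed dimension, the integer points of a rational polytope can be counted in polynomial time [2].

All constants in $O(\cdot)$ are absolute.

## III. Characterization of the Cycle Time Under Rare Failures

### A. The Energy of an Allocation

The *position* of machine $i$ is $x_i=b_1+\dots+b_{i-1}\in[0,K]$. Give the machines positive *weights* $w_i$ with sum one. For $0<\delta\le1/2$, set

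$$p_i=\frac{\delta w_i}{1+\delta w_i}.\tag{2}$$

A failure is *long* if its duration is at least $K$, and *short* otherwise. Let $\bar w_i=w_i\Pr[R_i\ge K]$ and $\sigma=1-\sum_i\bar w_i$, and assume $\sigma<1$.

Draw failures independently, choosing machine $i$ with probability $w_i$ and then a duration distributed as $R_i$. The list of short failures preceding the first long one is called a *stretch*. It has at least $k$ entries with probability $\sigma^k$.

Fix positions $x,y$. For a sublist of a stretch, let $\ell$ be the length of the tour that starts at $x$, visits the positions of the failures in the sublist in order, and ends at $y$. Define

$$g(x,y)=\max_{\text{sublists}}\Big\{\text{sum of durations}-\tfrac12\big(\ell-|x-y|\big)\Big\},\qquad G=\mathbb E g.\tag{3}$$

The empty sublist is allowed, so $0\le g\le kK$ for a stretch with $k$ entries. The law of a stretch is invariant under reversal, so $G$ is symmetric. The *energy* of an allocation is

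$$\Phi(\mathbf b)=\sum_{i,l=1}^N\bar w_i\bar w_l\,V(x_i,x_l),\qquad V(x,y)=G(x,y)-\tfrac12|x-y|.\tag{4}$$

*Lemma 3.1:* Let $\mu=\sum_iw_i\mathbb E R_i$ and $\kappa=\delta\prod_i(1-p_i)$, so that $\kappa\ge\delta/2$. Let $\lambda_0=1+\kappa\sum_iw_i\mathbb E[R_i\mathbf 1\{R_i\ge K\}]$. Then every allocation satisfies

$$\Big|\lambda(\mathbf b)-\lambda_0-\frac{\kappa}{1-\sigma}\Phi(\mathbf b)\Big|\le2(K+2N)\mu\delta^2.\tag{5}$$

*Proof:* See Appendix I.

*Remark:* Tour lengths are linear in $\mathbf b$, so $\Phi$ extends to a convex function of real allocations. The hardness below thus arises from a convex but nonseparable energy on the integers.

### B. A Line with Two Anchors

Both reductions use the following order of machines, with $n$ even:

$$\text{left outer machines},\ \ \text{left anchor},\ \ n\text{ middle machines},\ \ \text{right anchor},\ \ \text{right outer machines}.$$

The anchors and middle machines have only long failures. The outer machines have total weight $\omega$, so $\sigma\le\omega$. The middle machines have weights $\mathbf q=(q_1,\dots,q_n)$ with sum $Q$. The left and right anchors have weights $(1-\omega-Q-\zeta)/2$ and $(1-\omega-Q+\zeta)/2$.

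We regard the outer machines and $\zeta$ as fixed, and $\mathbf q$ as adjustable. Let $q_0$ be the sum of $\bar w_i$ over the left anchor and the left outer machines. Define $q_{n+1}$ in the same way on the right.

An allocation is *tight* if all slots lie between the anchors. It is then specified by the positions $y_1\le\dots\le y_n$ of the middle machines. With $y_0=0$ and $y_{n+1}=K$,

$$\Phi=\sum_{j,k=0}^{n+1}q_jq_kV(y_j,y_k).\tag{6}$$

In a tight allocation, short failures occur only at positions $0$ and $K$. Thus $G$ is the same function for all tight allocations and all $\mathbf q$. Unless stated otherwise, $G$ now denotes this function.

For $1\le E<K$, let $\sigma_L(E)$ and $\sigma_R(E)$ be the sums of $w_i\Pr[R_i=E]$ over the left and right outer machines. The probability of a given stretch is $1-\sigma$ times the product of these numbers over its entries.

A unit change of one argument changes $g$ by at most one, and $g=0$ for the empty stretch. Therefore

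$$\text{every first difference of }G\text{ has absolute value at most }\sigma.\tag{7}$$

The effect of the ends on one middle machine, and the interaction of two middle machines, are measured by

$$u(x)=q_0[G(0,x+1)-G(0,x)]+q_{n+1}[G(x+1,K)-G(x,K)],$$

$$J(x,y)=G(x,y)+G(x+1,y+1)-G(x+1,y)-G(x,y+1).$$

The *contribution* of a stretch to $J$ is the same mixed difference of $g$, so that $J$ is the expected contribution. A *run* is a maximal block of consecutive failures at the same end. Its duration is the sum of their durations.

*Lemma 3.2:* For $x\le y$, a stretch consisting of one run of duration $E$ has $g=(E-x)^+$ if the run is on the left, and $g=(E-K+y)^+$ if it is on the right. For integers $0\le x<y<K$, every contribution to $J(x,y)$ lies in $\{-1,0,1\}$, and the following properties hold.

- **P1:** A stretch with at most one run, or consisting of a left run followed by a right run, contributes $0$.
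- **P2:** A right run of duration $E'$ followed by a left run of duration $E$ contributes $1$ if $E=x+v$ and $E'=K-y-1+v$ for some $1\le v\le y-x$. Otherwise it contributes $0$.
- **P3:** Three failures in the order left, right, left contribute $1$ for exactly $xy-x(x-1)/2$ triples of durations in $\{1,\dots,K-1\}^3$, and $0$ for the others. The same holds for right, left, right, with $(x,y)$ replaced by $(K-1-y,K-1-x)$.

*Proof:* See Appendix I.

### C. Properties of Binary Allocations

Fix integers $1\le m_1<\dots<m_n\le K-2$ with gaps of at least two. For $\mathbf s\in\{-1,1\}^n$, let $\mathbf b(\mathbf s)$ be the tight allocation with $y_j=m_j+(1+s_j)/2$. We call these allocations *binary*. Let $\Phi_0$ be their average energy.

*Lemma 3.3:* There is an affine function $\mathbf h$ of $\mathbf q$ such that

$$\Phi(\mathbf b(\mathbf s))=\Phi_0+\sum_{j=1}^nq_jh_js_j+\frac12\sum_{1\le j<k\le n}q_jq_kJ(m_j,m_k)s_js_k,\tag{8}$$

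$$\Big|h_j-\frac{q_{n+1}-q_0}{2}-u(m_j)+\frac12\sum_{k=1}^n\operatorname{sgn}(j-k)q_k\Big|\le\sigma Q.\tag{9}$$

The coefficients of $\mathbf h$, and $\Phi_0$, are explicit expressions in the weights and in $O(n^2)$ values of $G$. If $\sigma\le1/(8n^2)$, the linear part $B$ of $\mathbf h$ satisfies $\|B\|_\infty\le n$ and $\|B^{-1}\|_\infty\le4n$. In particular, $\mathbf h$ then has a unique zero $\mathbf q^*$, and

$$\|\mathbf q-\mathbf q^*\|_\infty\le4n\|\mathbf h(\mathbf q)\|_\infty,\qquad \|\mathbf h(\mathbf q)\|_\infty\le n\|\mathbf q-\mathbf q^*\|_\infty.\tag{10}$$

*Proof:* See Appendix I.

The linear terms of (8) can therefore be removed by solving a linear system. The next lemma excludes all nonbinary allocations. Let $\gamma$ be the largest absolute value of a second difference of $G$, pure or mixed, whose points all lie in the triangle $0\le x\le y\le K$.

*Lemma 3.4:* Suppose that $\omega\le1/100$ and that each anchor has weight at least $2/5$. Suppose also that, for some $\theta>0$,

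$$\pm[u(m_j\pm d)-u(m_j)]\ge\theta+|h_j|+Q\min\{2\sigma,3d\gamma\}\tag{11}$$

for all $j$, both signs, and all integers $d\ge1$ with $0\le m_j\pm d<K$. Then every nonbinary allocation admits an exchange that lowers $\Phi$ by at least $\min\{1/10,\ 2\theta\min_jq_j\}$.

*Proof:* See Appendix I.

## IV. Lines with Fixed Repair Times

Consider a simple graph on vertices $1,\dots,n$ with edges numbered $e=1,\dots,M$, where $M\ge1$. We may assume that $n$ is even. The edges have positive integer weights $c_e$ with sum $C$. Let $\operatorname{cut}(\mathbf s)$ be the total weight of the edges $\{j,k\}$ with $s_j\ne s_k$.

*Theorem 1:* From such a graph one can construct, in polynomial time, an instance of $(\mathbf{BA})$ satisfying A1) with $N=3n+2M+2$ and $R_i\le K=O(Mn^3)$. The $p_i$ have denominators at most $(nC)^{O(1)}$. There are numbers $\lambda_1$ and $\rho\ge(nC)^{-O(1)}$ such that:

1. $|\lambda(\mathbf b(\mathbf s))-\lambda_1+\rho\operatorname{cut}(\mathbf s)|\le\rho/5$ for all $\mathbf s\in\{-1,1\}^n$.
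2. Every other allocation admits an exchange that lowers $\lambda$ by at least $4\rho/5$.

In polynomial time one can compute $\rho$ exactly, and $\lambda_1$ to within $\rho/10$.

*Proof:* Let $\epsilon=1/(\Lambda n^5C^2)$, where $\Lambda$ is a sufficiently large absolute constant divisible by four. Set

$$m_j=(M+3)(2n^2j+j^2),\qquad K=m_n+M+3.$$

For $j<k$, the sum $m_j+m_k$ determines $j+k$ and $j^2+k^2$, and hence the pair $(j,k)$. This is a standard Sidon construction.

*Step 1 (the machines).* The anchors and middle machines have repair time $K$. Define the *knot* of an outer machine with repair time $E$ to be $E$ if it is on the left, and $K-E$ if it is on the right. For each edge $e$, with endpoints $j<k$, introduce:

- a left machine with repair time $m_j+e+1$ and weight $\epsilon c_e/(4C)$;
- a right machine with repair time $K-m_k+e$ and weight $\epsilon/(4C)$.

These machines have total weight at most $\epsilon/2$. Each of their knots lies strictly between two consecutive $m_j$. Let $\eta_j$ be the weight of those with knot in $(m_j,m_{j+1})$, and let $\eta_n=0$. For each vertex $j$, introduce:

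- a left machine with repair time $m_j$ and weight $\epsilon$;
- a left machine with repair time $m_j+1$ and weight $\epsilon-\eta_j$.

The order within each group of outer machines is arbitrary. All outer failures are short, and $\sigma=\omega=2n\epsilon$.

Let $F(x)$ be the weight of the outer machines with knot at most $x$, minus the total weight of the left outer machines. By construction, for $d\ge1$,

$$F(m_{j+1})-F(m_j)=2\epsilon,\qquad \pm[F(m_j\pm d)-F(m_j)]\ge\epsilon/2.\tag{12}$$

Set $\zeta=-F(m_1)-(n-1)\epsilon$, so that $q_{n+1}-q_0=\zeta=O(n\epsilon)$.

*Step 2 (the linear terms).* Whenever $Q=O(n\epsilon)$, both $q_0$ and $q_{n+1}$ equal $1/2+O(n\epsilon)$. Lemma 3.2 gives $g$ for stretches with one entry, and longer stretches have probability $\sigma^2$. Hence

$$u(x)=\tfrac12F(x)+O(n^2\epsilon^2),\qquad 0\le x<K.\tag{13}$$

By (12), $\zeta+F(m_j)=(2j-n-1)\epsilon=\epsilon\sum_k\operatorname{sgn}(j-k)$. Thus (9) gives $h_j=O(n^2\epsilon^2)$ at $\mathbf q=(\epsilon,\dots,\epsilon)$. By (10), $q_j^*=\epsilon+O(n^3\epsilon^2)$.

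Choose each $q_j$ to be a multiple of $\epsilon^4$ within $\epsilon^4$ of $q_j^*$. Then

$$q_j=\epsilon\big(1+O(n^3\epsilon)\big),\qquad |h_j|\le n\epsilon^4.\tag{14}$$

*Step 3 (the interactions).* Every left repair time has the form $m_a+v$. Here $v\in\{0,1\}$ for a vertex machine, and $v=e+1$ for edge $e$. The right repair time of edge $e'$ is $K-m_{a'}-1+v'$, where $v'=e'+1$ and $a'$ is its larger endpoint.

By P1 and P2, a stretch made of these two failures can contribute to $J(m_j,m_k)$, $j<k$, only if

$$m_a+m_{a'}+v-v'=m_j+m_k.$$

Reduction modulo $M+3$ gives $v=v'$, so both machines belong to the same edge. The Sidon property shows that this edge is $\{j,k\}$.

Conversely, the two machines of the edge $\{j,k\}$ contribute $1$ in the order right, left, because $1\le e+1\le m_k-m_j$. Stretches with three or more entries have probability $\sigma^3$. Writing $c_{jk}$ for the weight of $\{j,k\}$, or zero if there is no such edge, we obtain

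$$J(m_j,m_k)=\frac{\epsilon^2c_{jk}}{16C^2}+O(n^3\epsilon^3).$$

Put $\tau=\epsilon^4/(16C^2)$. Since $\sum_{j<k}c_{jk}s_js_k=C-2\operatorname{cut}(\mathbf s)$, equations (8) and (14) yield

$$\Phi(\mathbf b(\mathbf s))=\Phi_0+\tau C/2-\tau\operatorname{cut}(\mathbf s)+O(n^5\epsilon^5).\tag{15}$$

For large $\Lambda$, the error is at most $\tau/10$.

*Step 4 (the other allocations).* We have $2\sigma Q=O(n^2\epsilon^2)$. Together with (12)–(14), this gives (11) with $\theta=\epsilon/8$. By Lemma 3.4, every nonbinary allocation admits an exchange that lowers $\Phi$ by at least $\epsilon^2/8\ge\tau$.

*Step 5 (the cycle time).* Set

$$\delta=\frac{\tau}{40K(K+2N)},\qquad \rho=\frac{\kappa\tau}{1-\sigma},\qquad \lambda_1=\lambda_0+\frac{\kappa(\Phi_0+\tau C/2)}{1-\sigma}.$$

Since $\mu\le K$ and $\rho\ge\delta\tau/2$, the error in (5) is at most $\rho/10$. Assertions 1 and 2 now follow from Steps 3 and 4. All weights are multiples of $\epsilon^4/2$, and $1/\delta$ is an integer. Hence (2) gives the bound on the denominators.

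It remains to check the running time. We have $K=O(1/\epsilon)$ and $\sigma\le\epsilon^{1/2}$. Discarding stretches with more than $30$ entries therefore changes $G$ by at most $\sum_{k>30}kK\sigma^k\le\epsilon^{10}$. The remaining stretches can be enumerated in polynomial time. By Lemma 3.3, this precision suffices to compute $\mathbf q$ and $\lambda_1$ as required. ■

*Corollary 4.1:* There is an absolute constant $c$ such that the following hold under A1). In a)–c), the instances are restricted so that $K$, the $R_i$, and all numerators and denominators are at most $N^c$.

- **a)** The threshold version of $(\mathbf{BA})$ is NP-hard. So is finding $\mathbf b$ with $T(\mathbf b)\ge(1-N^{-c})\max T$.
- **b)** Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm finds such a $\mathbf b$ with probability at least $2/3$. This includes algorithms that simulate or observe polynomially many operations of the line.
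- **c)** Unless NP $=$ coNP, optimality of an allocation cannot always be established by a certificate of polynomial size that is verifiable in polynomial time.
- **d)** With $K,R_i\le N^c$ and the $p_i$ written in binary, finding an exchange-optimal allocation is PLS-hard.

*Proof:* For a)–c), apply Theorem 1 with unit edge weights, so that $nC\le N^2$. Every optimal allocation is binary. A cut of size at least $k\le M$ exists if and only if $\min\lambda\le\lambda_1-\rho(k-1/2)$, with a margin of $3\rho/10$ on either side. This margin allows the throughput threshold to be computed and rounded to a polynomial denominator.

Moreover, any allocation with $\lambda\le\min\lambda+\rho/2$ is binary and encodes a maximum cut. Since $1\le\lambda\le1+\delta\mu\le2$, a relative throughput error of at most $\rho/8$ ensures this. Part a) follows. So does b), because a randomized algorithm can generate the observations itself.

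In c), an optimal allocation together with its certificate would certify that the graph has no cut of a given larger size.

For d), use arbitrary edge weights. An exchange-optimal allocation is binary by assertion 2. Changing one sign $s_j$ is an exchange between the two buffers adjacent to middle machine $j$. If that change increased the cut, it would lower $\lambda$ by at least $3\rho/5$. The encoded cut is therefore locally optimal. ■

Part d) contrasts directly with [4], where the number of steps to an exchange-optimal allocation is linear in $K+N$ for all separable convex costs.

## V. Lines with Geometric Repair Times

Geometric distributions have no isolated atoms with which to select individual edges. We instead place all middle machines near position $K/2$, where property P3 makes $J$ nearly constant. The quadratic part of (8) is then nearly a perfect square.

*Theorem 2:* Under A2), with $K$ and the probabilities written in binary, both $(\mathbf{BA})$ and its threshold version are NP-hard. This holds even if the $r_i$ take only two values.

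Let $a_1,\dots,a_n$ be an instance of Partition with sum $a$. We may assume that $n$ is even, since appending $2a,2a,4a$ does not change the answer. For a sufficiently large absolute integer $\Lambda$, set

$$\epsilon=\frac1{\Lambda na^3},\qquad K=2\epsilon^{-4},\qquad r=\frac{\epsilon}{K},\qquad \nu=\epsilon r=\frac{\epsilon^6}{2}.$$

Use one outer machine on each side, with weight $\epsilon$ and repair parameter $r$, and take $\zeta=0$. Uniformly in $1\le E<K$,

$$\sigma_L(E)=\sigma_R(E)=\nu(1-r)^{E-1}=\nu(1+O(\epsilon)),\qquad \sigma=O(\epsilon^2).\tag{16}$$

*Lemma 5.1:* For $1\le k\le4$, stretches with at least $k$ entries account for $O(\sigma^k/K)$ of any second difference of $G$ in the triangle $0\le x\le y\le K$. In particular, $\gamma=O(\nu)$.

*Proof:* See Appendix II.

*Lemma 5.2:* The number $\sigma$, and any value of $G$ at integer arguments, can be computed to within $\epsilon^{30}$ in time polynomial in $\log(1/\epsilon)$.

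*Proof:* See Appendix II.

*Proof of Theorem 2:* Put $\tau=\epsilon^{20}/32$. Give the anchors and middle machines the repair parameter $r'=\tau/(100K^2)$.

For the analysis, replace their repair times $R$ by $\max(R,K)$, so that Section III applies. By (1), a departure time increases by at most the total service time added. The replacement therefore changes $\lambda$ by at most

$$\delta K\Pr[R<K]\le\delta K^2r'=\delta\tau/100.\tag{17}$$

*Step 1 (the linear terms).* Suppose that $Q=O(a\epsilon^5)$. Then $q_0=q_{n+1}=1/2+O(\epsilon)$. For $0<x<K$, Lemmas 3.2 and 5.1 give

$$u(x)-u(x-1)=q_0(1-\sigma)[\sigma_R(K-x)+\sigma_L(x)]+O(\sigma^2/K)=\nu(1+O(\epsilon)).\tag{18}$$

The symmetry of the two ends gives $u(K-1-x)=-u(x)$. Hence

$$u(x)=\nu\big(x-K/2+1/2\big)(1+O(\epsilon)).$$

Define

$$m_j=\frac K2+\frac1\epsilon\sum_{k=1}^n\operatorname{sgn}(j-k)a_k.$$

These are integers within $a/\epsilon$ of $K/2$, and $m_{j+1}-m_j=(a_j+a_{j+1})/\epsilon$. At $\mathbf q=\epsilon^5(a_1,\dots,a_n)$, equation (9) gives $h_j=O(a\epsilon^6)$.

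Choose each $q_j$ to be a multiple of $\epsilon^{16}$ within $\epsilon^{16}$ of $q_j^*$. This takes polynomial time by Lemmas 3.3 and 5.2. By (10),

$$q_j=\epsilon^5a_j\big(1+O(na\epsilon)\big),\qquad |h_j|\le n\epsilon^{16}.\tag{19}$$

*Step 2 (the interactions).* For $j<k$, we split $J(m_j,m_k)$ by the type of stretch, using (16).

- By P1 and P2, stretches with at most two entries give $O(\nu^2a/\epsilon)=O(a\epsilon^{11})$.
- By the same properties, those with three entries and at most two runs give $O(\nu^3Ka/\epsilon)=O(a\epsilon^{13})$.
- By P3, each of the two alternating patterns has $(K^2/8)(1+O(a\epsilon^3))$ contributing triples. Together they give $(\nu^3K^2/4)(1+O(\epsilon))$.
- By Lemma 5.1, longer stretches give $O(\sigma^4/K)=O(\epsilon^{12})$.

Since $\nu^3K^2/4=\epsilon^{10}/8$, we get $J(m_j,m_k)=(\epsilon^{10}/8)(1+O(a\epsilon))$. Substituting this and (19) in (8),

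$$\Phi(\mathbf b(\mathbf s))=\Phi_0-\tau\sum_ja_j^2+\tau\Big(\sum_ja_js_j\Big)^2+O(na^3\epsilon^{21}).\tag{20}$$

For large $\Lambda$, the error is at most $\tau/10$.

*Step 3 (the other allocations).* By (18), the left side of (11) is at least $\nu d/2$. Also $3Qd\gamma=O(a\epsilon^5\nu d)$ and $|h_j|\le n\epsilon^{16}$. Thus (11) holds with $\theta=\nu/4$. Every nonbinary allocation therefore admits an exchange that lowers $\Phi$ by at least $\nu\epsilon^5/4\ge\tau$.

*Step 4 (the cycle time).* Set $\delta=\tau r'/(200(K+2N))$ and $\rho=\kappa\tau/(1-\sigma)$. Since $\mu\le2/r'$, the errors in (5) and (17) total at most $3\delta\tau/100\le\rho/10$. For the line with geometric repairs, every optimal allocation is therefore binary, and

$$\Big|\lambda(\mathbf b(\mathbf s))-\lambda_1-\rho\Big(\sum_ja_js_j\Big)^2\Big|\le\frac\rho5,\qquad \lambda_1=\lambda_0+\frac{\kappa}{1-\sigma}\Big(\Phi_0-\tau\sum_ja_j^2\Big).$$

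An optimal allocation thus encodes a partition whenever one exists. Furthermore, one exists if and only if $\min\lambda\le\lambda_1+\rho/2$, with a margin of $3\rho/10$.

This threshold can be computed to within $\rho/10$ in polynomial time. Lemma 5.2 handles $\Phi_0$ and $\sigma$. The number $\lambda_0$ is an elementary expression in $(1-r)^{K-1}$ and $(1-r')^{K-1}$, which can be approximated to polynomially many bits by repeated squaring. All data of the instance have polynomial length. ■

*Remark:* Under blocking before service with capacities $C_i\ge1$, equation (1) becomes

$$D_{i,t}=\max(D_{i-1,t},D_{i,t-1},D_{i+1,t-C_i})+1+X_{i,t}.$$

If all $C_i\ge2$, the proof of Lemma 3.1 applies with $b_i=C_i-2$, and in our instances $\lambda\le1+\delta\mu<3/2$. If some $C_i=1$, then $\lambda\ge2$. Taking total capacity $K+2(N-1)$ shows that Corollary 4.1 a)–c) and Theorem 2 also hold under this convention.

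## VI. Conclusions and Future Work

Maximizing the throughput of a serial line of unreliable machines is NP-hard with identical slots, equal processing times, and no constraint other than the total number of slots. With fixed repair times the hardness is strong. It extends to inverse-polynomial approximation and, for binary probabilities, to the search for an exchange-optimal allocation.

The results have three limits. They concern exact or high-accuracy optimization, and do not exclude efficient approximation to a fixed accuracy. For geometric repair times the budget in our reduction is exponential, so strong NP-hardness is not proved for that model. Finally, the construction uses two parameters per machine, and does not cover reliable machines with exponential service times. The last two cases are natural subjects for further work.

## Appendix I: Proofs of the Lemmas of Section III

*Proof of Lemma 3.1:* Put $Y_{i,t}=D_{i,t}-(i+t-1)$. Then (1) reads

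$$Y_{i,t}=\max\big\{\max(Y_{i-1,t},Y_{i,t-1})+X_{i,t},\ Y_{i+1,t-b_i-1}-b_i\big\}.$$

Hence $Y_{N,t}$ is the largest weight of a path from $(1,1)$ to $(N,t)$. A step to the next machine or the next job collects the value of $X$ at its destination. A step back across buffer $i$ advances $b_i+1$ jobs and costs $b_i$.

Order failures by job and then by machine. For a list $\mathcal F$ of failures, let $W(\mathcal F)$ be the largest value of a sublist. The value of a sublist is its total duration minus $(x-x')^+$ for each pair of consecutive positions $x,x'$. By the triangle inequality, deleting a failure from $\mathcal F$ lowers $W$ by an amount between zero and its duration.

Let $H=K+2N$. Call a failure *crowded* if some other failure has a job index differing from its own by less than $H$. Among the first $t$ jobs, consider three lists $\mathcal U\subseteq\mathcal S\subseteq\mathcal A$. They consist of the uncrowded failures, the failures of jobs that fail exactly once, and all failures.

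A path collects failures in order and pays for every backward crossing, so $Y_{N,t}\le W(\mathcal A)$. Any machine can be reached from any other within $H$ jobs, ending with a collecting step and paying only the backward distance. Hence $Y_{N,t}\ge W(\mathcal U)$.

It follows that $|Y_{N,t}-W(\mathcal S)|$ is at most the total duration of the crowded failures. By independence and the ergodic theorem, this total grows at a rate of at most $(\delta\mu)(2H\delta)$ per job.

By (2), each job independently adds an entry to $\mathcal S$ with probability $\kappa$. That entry is at machine $i$ with probability $w_i$. Inserting a failure into a sublist raises its backward travel by at most $K$. Some optimal sublist therefore contains every long failure, and the optimization splits over the stretches between them.

Consider consecutive long failures at positions $x$ and $y$. A tour of length $\ell$ from $x$ to $y$ travels backward a distance $(x-y)^++(\ell-|x-y|)/2$. Apart from the durations of the long failures, this stretch thus adds $g(x,y)-(x-y)^+$ to $W(\mathcal S)$.

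The two machines are independent of each other and of the stretch, each with law $\bar w_i/(1-\sigma)$. The mean addition is therefore $\Phi/(1-\sigma)^2$. Long failures occur at rate $\kappa(1-\sigma)$, and the two incomplete stretches add $o(t)$. The law of large numbers gives

$$W(\mathcal S)/t\to\lambda_0-1+\kappa\Phi/(1-\sigma).$$

Since $Y_{N,t}/t\to\lambda-1$, inequality (5) follows. ■

*Proof of Lemma 3.2:* Let $x\le y$, and consider a nonempty sublist that changes ends $k$ times. Its penalty in (3) is as follows.

| First failure | Last failure | Penalty |
|---|---|---|
| right | left | $(k+1)K/2$ |
| left | left | $x+kK/2$ |
| right | right | $K-y+kK/2$ |
| left | right | $x-y+(k+1)K/2$ |

Consequently,

$$g(x,y)=\max\{\alpha_0,\ \alpha_1-x,\ \alpha_2+y,\ \alpha_3-x+y\}.\tag{21}$$

Each $\alpha_i$ is an integer or $-\infty$, and $\alpha_0\ge0$ also accounts for the empty sublist. Put

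$$z_0=\alpha_0,\quad z_1=\alpha_1-x,\quad z_2=\alpha_2+y+1,\quad z_3=\alpha_3-x+y.$$

Let $z$ be their maximum and $Z$ the set of indices attaining it. For integers $x<y$,

$$\begin{aligned}g(x,y)&=z-\mathbf 1[Z=\{2\}],& g(x+1,y+1)&=z-\mathbf 1[Z=\{1\}],\\ g(x+1,y)&=z-\mathbf 1[0\notin Z],& g(x,y+1)&=z+\mathbf 1[3\in Z].\end{aligned}$$

The contribution is thus $1$ if $Z=\{1,2\}$, is $-1$ if $\{0,3\}\subseteq Z$, and is $0$ otherwise.

A sublist that uses part of a run can use all of it at no extra penalty. This gives the formulas for one run. A left run of duration $E$ followed by a right run of duration $E'$ has $g=(E-x)^++(E'-K+y)^+$. This proves P1.

In P2 we have $z_0=(E+E'-K)^+$, $z_1=E-x$, $z_2=E'-K+y+1$, and $z_3=-\infty$. If $z_1=z_2=v$, then $v>z_0$ is equivalent to $1\le v\le y-x$.

In P3, let the durations be $E_1,E',E_2$ in order. Since $E'<K$,

$$\begin{aligned}z_0&=(E'+E_2-K)^+,& z_1&=E_1+E_2-x,\\ z_2&=E'-K+y+1,& z_3&=E_1+E'-K-x+y.\end{aligned}$$

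Here $z_1+z_2-z_0-z_3=E_2+1-z_0>0$, which excludes the value $-1$. The condition $Z=\{1,2\}$ is equivalent to

$$E_1\le x,\qquad E_2\le y,\qquad E_1+E_2>x,\qquad E'=E_1+E_2+K-x-y-1.$$

The first three conditions have $xy-x(x-1)/2$ solutions in positive integers. Each solution gives $1\le E'<K$. Reflecting the interval and reversing the list yields the other pattern. ■

*Proof of Lemma 3.3:* For $1\le j\le n$ and $0\le k\le n+1$ with $k\ne j$, let $A_{jk}$ be the average of $V(m_j+1,y_k)-V(m_j,y_k)$ over the binary allocations. Let

$$A_{jj}=\tfrac12[V(m_j+1,m_j+1)-V(m_j,m_j)],\qquad h_j=\sum_{k=0}^{n+1}A_{jk}q_k.$$

Each term of (6) depends on at most two signs, and $|y_j-y_k|$ is affine in them. Expanding in the signs gives (8).

By (7), $|A_{jk}+\frac12\operatorname{sgn}(j-k)|\le\sigma$. The terms $k=0$ and $k=n+1$ of $h_j$ sum to $u(m_j)+(q_{n+1}-q_0)/2$. This proves (9).

Raising $q_k$ lowers each anchor weight by half as much. Hence

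$$B_{jk}=A_{jk}-\tfrac12(A_{j0}+A_{j,n+1}).$$

This differs from $-\frac12S_{jk}$ by at most $2\sigma$, where $S_{jk}=\operatorname{sgn}(j-k)$. In particular, $\|B\|_\infty\le n$.

For even $n$, direct multiplication shows that $S^{-1}$ has entries $(-1)^{j+k}\operatorname{sgn}(j-k)$. Thus $\|(S/2)^{-1}\|_\infty\le2n$, while $\|B+S/2\|_\infty\le2n\sigma\le1/(4n)$. The Neumann series gives $\|B^{-1}\|_\infty\le4n$, and (10) follows. ■

*Proof of Lemma 3.4:* There are two cases.

*Case 1: The allocation is not tight.* Move a slot from outside the anchors to the buffer just after the left anchor. The distance part of (4) equals

$$-\sum_i b_i\Big(\sum_{l\le i}\bar w_l\Big)\Big(\sum_{l>i}\bar w_l\Big),$$

so it decreases by at least $4/25-\omega$.

Every distance between machines changes by at most one. For a stretch with $k$ entries, the quantity (3) therefore changes by at most $2k$. The mean of $k$ is $\sigma/(1-\sigma)\le2\omega$. Thus $\Phi$ decreases by at least $4/25-5\omega\ge1/10$.

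*Case 2: The allocation is tight.* Choose $j$ to maximize the distance $d\ge1$ from $y_j$ to $\{m_j,m_j+1\}$. Move $y_j$ one unit toward this set. This is a feasible exchange, because a middle machine obstructing it would be farther than $d$ from its own set.

The move is between positions $x$ and $x+1$. Here $x=m_j+d$ for a downward move, and $x=m_j-d$ for an upward move. For $1\le k\le n$, define

$$A'_k=V(x+1,y_k)-V(x,y_k)\quad(k\ne j),\qquad A'_j=\tfrac12[V(x+1,x+1)-V(x,x)].$$

By (6) and the definition of $h_j$,

$$\Phi|_{y_j=x+1}-\Phi|_{y_j=x}=2q_j\Big[u(x)-u(m_j)+h_j+\sum_{k=1}^nq_k(A'_k-A_{jk})\Big].\tag{22}$$

The distance terms cancel in $A'_k-A_{jk}$, since the order of the machines is fixed. What remains is an average of changes in first differences of $G$. By (7), it is at most $2\sigma$ in absolute value.

The base points of the first differences being compared are joined by at most $2d+1$ unit steps, all within the triangle. The absolute value is therefore also at most $3d\gamma$. By (11) and (22), the move lowers $\Phi$ by at least $2q_j\theta$. ■

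## Appendix II: Proofs of the Lemmas of Section V

*Proof of Lemma 5.1:* Condition on the number $l$ of entries in the stretch and on the end at which each occurs. By (16), the durations are then independent, and each takes any given value with probability at most $2/K$.

In the triangle, $g$ is the maximum of $2^l$ affine functions, one for each sublist, with slopes in $\{-1,0,1\}$. A second difference of $g$ has absolute value at most two. It vanishes unless two of these functions are within four of each other at its base point.

The difference of two such functions contains some duration with coefficient $\pm1$. It therefore lies in $[-4,4]$ with probability at most $18/K$. Summing over pairs of sublists and over $l\ge k$ gives

$$O\Big(\sum_{l\ge k}(4\sigma)^l/K\Big)=O(\sigma^k/K).$$

Taking $k=1$ gives $\gamma=O(\sigma/K)=O(\nu)$. ■

*Proof of Lemma 5.2:* Stretches with more than $20$ entries change $G$ by at most $\sum_{l>20}lK\sigma^l=O(\epsilon^{38})$.

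For $E\le K$, truncate the binomial expansion of $(1-r)^{E-1}$ after degree $40$. The result is a polynomial in $E$ of fixed degree, with error at most $(rK)^{41}=\epsilon^{41}$. This gives $\sigma=2\epsilon(1-(1-r)^{K-1})$ to the required accuracy. Using these approximations in the probabilities of the remaining stretches changes $G$ by $O(K\epsilon^{41})=O(\epsilon^{37})$.

Fix the number of entries and their ends. Partition the integer vectors of durations according to which sublist attains (3), breaking ties in a fixed order. All sublist values are integers, so each class is the set of integer points of a rational polytope. On each class, $g$ is affine in the durations.

It remains to sum a polynomial of fixed degree over such a polytope. A monomial in positive integer variables equals the number of integer points of a box with those variables as side lengths. Its sum is therefore the number of integer points of a rational polytope of larger, but still fixed, dimension. By [2], this can be computed in polynomial time. ■

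## References

[1] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[2] A. I. Barvinok, "A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed," *Math. Oper. Res.*, vol. 19, pp. 769–779, 1994.

[3] J. A. Buzacott, "Automatic transfer lines with buffer stocks," *Int. J. Production Res.*, vol. 5, pp. 183–200, 1967.

[4] C. G. Cassandras, L. Dai, and C. G. Panayiotou, "Ordinal optimization for a class of deterministic and stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 881–900, 1998.

[5] L. Demir, S. Tunali, and D. T. Eliiyi, "The state of the art on buffer allocation problem: A comprehensive survey," *J. Intell. Manuf.*, vol. 25, pp. 371–392, 2014.

[6] A. Dolgui, A. Eremeev, M. Y. Kovalyov, and V. Sigaev, "Complexity of buffer capacity allocation problems for production lines with unreliable machines," *J. Math. Model. Algorithms Oper. Res.*, vol. 12, pp. 155–165, 2013.

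[7] ——, "Complexity of bi-objective buffer allocation problem in systems with simple structure," in *Optimization Problems and Their Applications*. Springer, 2018, hal-01977539.

[8] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[9] S. B. Gershwin and J. E. Schor, "Efficient algorithms for buffer space allocation," *Ann. Oper. Res.*, vol. 93, pp. 117–144, 2000.

[10] Y. C. Ho, M. A. Eyler, and T. T. Chien, "A gradient technique for general buffer storage design in a production line," *Int. J. Production Res.*, vol. 17, pp. 557–580, 1979.

[11] J.-T. Lim, S. M. Meerkov, and F. Top, "Homogeneous, asymptotically reliable serial production lines: Theory and a case study," *IEEE Trans. Automat. Contr.*, vol. 35, pp. 524–534, 1990.

[12] L. E. Meester and J. G. Shanthikumar, "Concavity of the throughput of tandem queueing systems with finite buffer storage space," *Adv. Appl. Probab.*, vol. 22, pp. 764–767, 1990.

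[13] C. G. Panayiotou and C. G. Cassandras, "Optimization of kanban-based manufacturing systems," *Automatica*, vol. 35, pp. 1521–1533, 1999.

[14] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, pp. 56–87, 1991.

[15] S. Weiss, J. A. Schwarz, and R. Stolletz, "The buffer allocation problem in production lines: Formulations, solution methods, and instances," *IISE Trans.*, vol. 51, pp. 456–485, 2019.

[16] M. Zhang, E. Pastore, A. Alfieri, and A. Matta, "Buffer allocation problem in production flow lines: A new Benders-decomposition-based exact solution approach," *IISE Trans.*, 2021, doi:10.1080/24725854.2021.1905195.
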